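# Computational Optimality of Two-View Dimensionality Reduction: A k versus k² Label Gap under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from two discrete views. The views and a bounded target are independent given a hidden state with $k$ values, and the joint distribution of the views has rank $k$. Foster, Johnson, Kakade and Zhang showed that Canonical Correlation Analysis (CCA) of the unlabeled distribution gives $k^2$ features that span the Bayes predictor. If that distribution also identifies the hidden state, then $k$ features are enough, and $n$ labels give excess loss $O(k/n)$. We show that, in the worst case and under standard complexity assumptions, efficient algorithms cannot obtain this saving.

First, assume the randomized Exponential Time Hypothesis (ETH). There is a constant $c>0$ such that, for infinitely many $k$, a learner with time $k^{ck^2}$ has worst-case excess loss $\Omega(\min\{1,k^2/n\})$ on identifiable models of polynomial size. This holds even if the learner knows the unlabeled distribution exactly and may output any predictor. Both the rate and the exponent of the running time are optimal up to constants. Second, it is NP-hard to tell whether $k$ features suffice or all $k^2$ are necessary. For linear predictors, the same holds with $2k-1$ in place of $k^2$.

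## 1 Introduction

In multi-view regression, a target $Y$ is predicted from two views $X^{(1)}$ and $X^{(2)}$. Unlabeled pairs are used to choose features, and labeled examples are used to fit their weights.

Foster, Johnson, Kakade and Zhang [2009], henceforth FJKZ, analyze this scheme when the views are linked through a $k$ dimensional hidden state $H$. In their discrete model, $2k$ CCA features span the best linear predictor (their Theorem 3) and $k^2$ features span the Bayes predictor (their Theorem 4). They argue that these counts are optimal by counting the functions of two $k$-valued views.

The Bayes predictor, however, is always a combination of just $k$ functions, the posterior probabilities of the states. In the example of FJKZ these functions are not determined by unlabeled data, because noise can be moved from one view to the other. When the hidden state is identifiable they are determined, and the excess loss drops from $O(k^2/n)$ to $O(k/n)$. It is natural to look for a refinement of CCA that achieves this whenever possible.

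We give two obstructions to an efficient refinement.

- **Labels (Theorem 4).** Consider identifiable models of polynomial size whose $k$ canonical values are at least $1-\epsilon$, where $\epsilon\ge1/k$. Under randomized ETH, a learner with time $k^{ck^2}$ has worst-case excess loss $\Omega(\min\{\epsilon,k^2/n\})$ for infinitely many $k$. Up to constants, it does no better than choosing between the $k^2$ features of FJKZ and the $k$ CCA features of a single view. With time $k^{O(k^2)}$, the loss is $O(k/n)$.
- **Features (Theorem 6).** Unless P = NP, a polynomial time method that never loses predictive power must output at least $k^2$ features on some input for which $k$ suffice.

The first bound is proved by turning a learner into a satisfiability algorithm.

> 1. From a uniquely satisfiable formula, build an identifiable model whose Bayes predictor displays $\Theta(k^2)$ bits of the solution.
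> 2. Sample $n$ unlabeled points. Wherever the law of the label is unknown, use a coin flip. Run the learner.
> 3. Read the bits off its predictor. Do this for each batch of bits, and search near the resulting assignment. Repeat until the solution is found.
>
> **Algorithm 1:** Satisfiability from a Two-View Learner

### 1.1 Related Work

The discrete model goes back to Ando and Zhang [2007], and the redundancy assumption to Kakade and Foster [2007]. Lu and Foster [2012] reduce to $k$ linear features by using a third view. Lee et al. [2021] and Tosh et al. [2021] extend the single view guarantees to nonlinear self-supervised learning. Azar and Nadler [2024] study a computational gap in a different semi-supervised problem, sparse Gaussian classification. We know of no published computational lower bound on labels or features in the model of FJKZ.

Recovering the hidden state amounts to exact nonnegative matrix factorization. Vavasis [2009] proved this NP-hard, and we use his view of it as a choice of basis subject to linear inequalities. For $d\times d$ matrices of rank $k$, Arora et al. [2012] give a $d^{O(k^2)}$ time algorithm and rule out time $d^{o(k)}$ under ETH. Krone and Kubjas [2021] study when the factorization is unique.

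Hardness of factorization does not by itself bound the number of labels. A learner need not factor anything, and the labels may reveal the factorization. We need $\Theta(k^2)$ bits of a unique solution, each of which moves the Bayes predictor by a constant on an event of probability $\Omega(1/k^2)$. The rigidity estimate of Lemma 9, whose constants do not depend on $k$, makes this possible.

Tradeoffs between samples and time were first proved by Decatur et al. [2000]. The idea of deriving them from worst-case hardness by guessing the labels is due to Blanc et al. [2025], who design a concept class for the purpose. We apply it to an existing statistical model. We also replace enumeration of the labels by a change of measure, which gives the rate when $n$ is much larger than $k^2$. Packing many Boolean variables into one symbol, as in Lemma 7, is a standard device in ETH reductions (see, e.g., Cygan et al. [2016]).

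## 2 Assumptions

The views take values in $[d_1]$ and $[d_2]$ and are encoded as indicator vectors. A linear predictor is therefore a function $g_1(X^{(1)})+g_2(X^{(2)})$. The target lies in $[-1,1]$. The *unlabeled distribution* is the matrix
$$M(x_1,x_2)=\Pr(X^{(1)}=x_1,\ X^{(2)}=x_2).$$
We write $f_*=\mathbb E[Y\mid X^{(1)},X^{(2)}]$ for the Bayes predictor, and
$$\operatorname{excess}(f)=\mathbb E(f-Y)^2-\mathbb E(f_*-Y)^2=\mathbb E(f-f_*)^2 .$$

### 2.1 Hidden States and Identifiability

**Assumption 1.** (Full Rank Hidden State) *The variables $X^{(1)}$, $X^{(2)}$ and $Y$ are independent given some $H\in[k]$, and $M$ has rank $k$.*

This is the predictability assumption of FJKZ, specialized to the model of their Section 4.1.2.

An *explanation* of $M$ is an unordered decomposition $M=\sum_{h=1}^kM_h$ into nonnegative rank one matrices. The true hidden state gives one, with $M_h(x_1,x_2)=\Pr(x_1,x_2,H=h)$. If $y_h=\mathbb E[Y\mid H=h]$, then on the support of $M$,
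$$f_*(x_1,x_2)=\frac{\sum_hy_hM_h(x_1,x_2)}{M(x_1,x_2)}.\tag{1}$$
Conversely, any explanation and any $y\in[-1,1]^k$ define a model with $Y\in\{-1,1\}$.

**Assumption 2.** (Identifiability) *$M$ has exactly one explanation.*

### 2.2 Computation

A *learner* is a randomized algorithm that receives the rational matrix $M$ and $n$ independent labeled examples. It outputs the table of values of a predictor. A learner that is stopped before it finishes outputs zero.

*Randomized ETH* states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{sm})$.

## 3 CCA Features and Upper Bounds

As in FJKZ, we do not subtract means. The canonical values $\lambda_1\ge\dots\ge\lambda_k>0$ are then the nonzero singular values of
$$\operatorname{diag}(M\mathbf 1)^{-1/2}\,M\,\operatorname{diag}(M^\top\mathbf 1)^{-1/2}.$$
The following benchmarks are consequences of known results.

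**Proposition 3.** *Suppose that Assumption 1 holds. There are learners with expected excess loss:*

1. *$O(k^2/n)$, in polynomial time.*
2. *$O(\epsilon+k/n)$, in polynomial time, if $\lambda_k\ge1-\epsilon$.*
3. *$O(k/n)$, in time polynomial in the input length and $(d_1d_2)^{k^2}$, if Assumption 2 holds.*

*Proof.* For any $r$ features and $|Y|\le1$, the polynomial time estimator of Forster and Warmuth [2002] has expected loss within $O(r/n)$ of the best linear combination of the features. It remains to choose them.

Let $\{u_i\}$ and $\{v_j\}$ be bases of the column and row spaces of $M$. By (1), the features $u_i(x_1)v_j(x_2)/M(x_1,x_2)$ span $f_*$. These are the features of Theorem 4 of FJKZ, and they give the first claim.

The $k$ features $u_i(x_1)/\Pr(x_1)$ span $\mathbb E[Y\mid X^{(1)}]$. Conditional expectation from $L^2(X^{(2)})$ to $L^2(X^{(1)})$ factors through $L^2(H)$, and both factors are contractions. Hence the factor from $L^2(H)$ to $L^2(X^{(1)})$ has all $k$ singular values at least $\lambda_k$. This gives the second claim, since
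$$\operatorname{excess}\big(\mathbb E[Y\mid X^{(1)}]\big)\le\mathbb E\big(y_H-\mathbb E[y_H\mid X^{(1)}]\big)^2\le(1-\lambda_k^2)\,\mathbb E Y^2\le2\epsilon\,\mathbb EY^2.\tag{2}$$

Finally, Theorem 2.1 of Arora et al. [2012] computes an explanation of a rank $k$ matrix to $B$ bits, in time polynomial in $B$, the input length and $(d_1d_2)^{k^2}$. Under Assumption 2 it is the true explanation. Computing the $k$ features $M_h/M$ to within $1/(kn)$ gives the third claim. □

Inequality (2) holds for either view. So $\lambda_k\ge1-\epsilon$ also implies the redundancy assumption of FJKZ, with parameter $2\epsilon$.

## 4 Labeled Sample Complexity Under Identifiability

Let $C$ be a sufficiently large absolute constant. Let $\mathcal I(k,\epsilon)$ be the class of models in which:

- Assumptions 1 and 2 hold, and $\lambda_k\ge1-\epsilon$;
- $d_1,d_2\le k^C$, and the entries of $M$ have a common denominator of at most $k^C$.

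Our main result is the following. It is proved in Section 6.

**Theorem 4.** *Suppose that randomized ETH holds. There is a constant $c>0$ such that, for every learner, the following holds for infinitely many $k$. For all $\epsilon\in[1/k,1]$ and all $1\le n\le k^{ck^2}$, there is a model in $\mathcal I(k,\epsilon)$ on which the learner, stopped after $k^{ck^2}$ steps, outputs a predictor $\hat f$ with*
$$\mathbb E\operatorname{excess}(\hat f)\ \ge\ c\,\min\Big\{\epsilon,\ \frac{k^2}{n}\Big\}.$$

The class also contains the models in which $X^{(1)}=X^{(2)}=H$ is uniform. There the task is to estimate $k$ unrelated means, and the standard lower bound is $\Omega(k/n)$ for $n\ge k$. Together with Proposition 3, this determines the best worst-case excess loss on $\mathcal I(k,\epsilon)$ for $k\le n\le k^{O(1)}$, in the sense of Theorem 4:

| Running time | Excess loss, up to constants |
|---|---|
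| from a suitable polynomial up to $k^{ck^2}$ | $k/n+\min\{\epsilon,\ k^2/n\}$ |
| $k^{C'k^2}$ or more, for a large constant $C'$ | $k/n$ |

Exact access to $M$ is not what creates the gap. A learner can draw its own unlabeled samples from $M$. In the other direction, the bound on the denominator means that $k^{O(1)}$ unlabeled samples determine $M$ exactly with high probability.

The theorem also rules out approximate dimensionality reduction.

**Corollary 5.** *Suppose that randomized ETH holds. There is a constant $c'>0$ with the following property. Let an algorithm map $M$ to the tables of at most $c'k^2$ features in time $k^{c'k^2}$. Then for infinitely many $k$ and all $\epsilon\in[1/k,1]$, there is a model in $\mathcal I(k,\epsilon)$ on which the best linear combination of these features has expected excess loss at least $c'\epsilon$.*

*Proof.* Apply Theorem 4 to the learner that runs the Forster–Warmuth estimator on these features, with $n=\lceil k^2/\epsilon\rceil$. On some model its excess loss is at least $c\epsilon/2$. Its estimation error is only $O(c'\epsilon)$. Take $c'$ small enough. □

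### 4.1 Example: Hiding a Matrix in Symmetric Noise

Let $J$ be the $k\times k$ matrix of ones, and let $G_0=I+(\eta/k)J$ for a small $\eta$. The distribution proportional to $G_0^2$ describes two noisy copies of a uniform state, as in the example of FJKZ.

If $F$ has zero row and column sums and entries well below $\eta/k$, then
$$G_0^2=\big[G_0(I+F)\big]\big[(I+F)^{-1}G_0\big]$$
is another explanation. An off-diagonal entry of $G_0^2$ is itself of order $\eta/k$. So one entry of $F$ can change the Bayes predictor by a constant on a cell where the views disagree.

We make this model identifiable by adding rare symbols to the views, without adding hidden states. A new symbol of the first view imposes a linear inequality on the columns of $I+F$. A new symbol of the second view imposes one on the rows of its inverse. Together they force $F$ to encode the solution of a given formula.

## 5 Lossless Dimensionality Reduction Under Identifiability

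Let $\dim_B(M)$ be the dimension of the span of the Bayes predictors (1), over all explanations of $M$ and all $y$. Define $\dim_L(M)$ in the same way from the best linear predictors. These are the smallest numbers of features that can be chosen from $M$ alone with a guarantee of no loss.

The results of FJKZ give $\dim_B(M)\le k^2$ and $\dim_L(M)\le2k-1$. In the second bound, one of their $2k$ features is redundant, because the CCA features of each view span the constants.

**Theorem 6.** *Let the input be an unlabeled distribution $M$ of rank $k$ that has an explanation and satisfies $\lambda_k\ge0.99$. It is NP-hard to distinguish the following two cases:*

1. *$M$ is identifiable, so that $\dim_B(M)=k$ and $\dim_L(M)\le k$.*
2. *$\dim_B(M)=k^2$ and $\dim_L(M)=2k-1$.*

Suppose that a deterministic polynomial time method is lossless whenever Assumption 1 holds. If it saved even one feature over CCA on every identifiable input, then counting its features would separate the two cases, and P would equal NP.

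## 6 Proofs

Both theorems use one construction. We describe it and state its properties in Lemma 8, deduce the theorems, and then prove that lemma.

### 6.1 The Construction

An *array problem* with parameters $q,N$ asks for a $q\times q$ matrix $Z$ with entries in $V=\{0,1/N,\dots,1\}$. It has two kinds of constraints:

- A *row constraint* forbids one pattern of values on at most four cells of one row.
- A *column constraint* requires two cells of one column to be equal.

**Lemma 7.** *Let $p$ be a multiple of 4. Let $\psi$ be a CNF formula of width at most 4 in variables $x_{i,j,\beta}$, for $i,j\in[p]$ and $\beta\in[b]$. Suppose each variable occurs in at least one and at most $D$ clauses. Put $q=2p$ and $N=2^{16Db}$. For each $\beta$, one can construct in time $(qN)^{O(1)}$ an array problem whose solutions are in bijection with the satisfying assignments of $\psi$, with $z_{i,p+j}=x_{i,j,\beta}$ for all $i,j\in[p]$.*

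*Proof.* Call the $pb$ variables with first index $i$ *group* $i$. At most $Dpb$ clauses meet group $i$. Divide them into at most $4Db$ chunks of size at most $p/4$. A clause lies in at most four chunks, so it shares a chunk with fewer than $p$ other clauses. We can therefore color the clauses greedily with $p$ colors so that no chunk repeats a color.

Let $\mathcal X_{ij}$ be the set of variables of group $i$ that occur in clauses of color $j$. Then $|\mathcal X_{ij}|\le16Db$, so an assignment to $\mathcal X_{ij}$ can be coded by an element of $V$. Store this code in both of the cells $(i,l)$ and $(p+j,l)$, where $l\in[p]$ and $l\equiv i+j\pmod p$. A column constraint makes the two copies equal. Cell $(i,p+j)$ stores $x_{i,j,\beta}$ as 0 or 1, and the remaining cells store 0. All other values of single cells are forbidden.

In row $i\le p$, forbid any two cells from disagreeing on a variable. Row $p+j$ stores every variable of every clause of color $j$. In that row, forbid the patterns that falsify such a clause. The solutions are now exactly the encodings of the satisfying assignments. □

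Now fix an array problem, a distinguished cell $z_*$ of $Z$, and a number $\eta\le1/400$ whose reciprocal is an integer. Put
$$k=10q,\qquad\delta=\eta/k,\qquad L=kN/\eta .$$
Exponents in $L^{O(1)}$ are absolute constants. Let $\varphi$ be the maximum of the $N$ affine functions that interpolate $z^2/2$ at consecutive points of $V$. Between consecutive points $v<v'$ we have $\varphi(z)-z^2/2=(z-v)(v'-z)/2$. Hence
$$\varphi(z)-z^2/2\ \ge\ \frac{\operatorname{dist}(z,V)}{4N}\qquad(0\le z\le1).\tag{3}$$

**Linear conditions.** Identify $[k]$ with $[5q]\times\{+,-\}$, ordered lexicographically. Let
$$K=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\Pi=I_{5q}\otimes K .$$
Both are projections. For a $k\times k$ matrix $E$, let $E^\circ$ be twice its submatrix on the indices with sign $+$. Thus $(A\otimes K)^\circ=A$. We view $E^\circ$ as a $5\times5$ array of $q\times q$ blocks.

Consider the following conditions on a $k\times k$ matrix $E$.

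- **(R1)** $E$ vanishes below the diagonal, and $E=E\Pi$.
- **(R2)** With $\Lambda$ diagonal and $\Lambda_{ii}=\sum_ju_{ij}$,
$$E^\circ=\delta\begin{pmatrix}0&Z&U&0&\delta\Lambda\\0&0&0&0&Z'\\0&0&0&0&0\\0&0&0&0&U'\\0&0&0&0&0\end{pmatrix}.$$
Here $Z,U,Z',U'$ are names for the corresponding blocks of $E^\circ/\delta$.
- **(R3)** $0\le z_{ij}\le1$ and $u_{ij}\ge\varphi(z_{ij})$.
- **(R4)** For each forbidden pattern $(v_j)$ in row $i$, we have $\sum_j(2u_{ij}-2v_jz_{ij}+v_j^2)\ge1/N^2$. The sum is over the cells of the pattern.

For a second $k\times k$ matrix $F$, let $\tilde Z,\tilde Z',\tilde U'$ be the blocks $(1,2)$, $(2,5)$, $(4,5)$ of $-F^\circ/\delta$. Let $\Theta$ be block $(1,5)$ of $F^\circ/\delta^2$.

- **(C1)** $F$ vanishes below the diagonal, and $F=\Pi F$.
- **(C2)** $0\le\tilde z'_{ji}\le1$ and $\tilde u'_{ji}\ge\varphi(\tilde z'_{ji})$.
- **(C3)** $\Theta_{ii}\ge\sum_j\tilde u'_{ji}$.
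- **(C4)** $\tilde Z$ satisfies the column constraints.

These conditions amount to $L^{O(1)}$ linear inequalities. Each has the form $g\cdot E_a\le\gamma$ for a *single row* $E_a$, or $g\cdot F^a\le\gamma$ for a *single column* $F^a$.

Write the triangularity conditions as $\pm E_{aa'}\le0$ and $\pm F_{aa'}\le0$ for $a>a'$. Divide all the other inequalities by one integer of size $L^{O(1)}$, so that $\|g\|_\infty\le1$ and $|\gamma|\le\eta$ throughout. For every row and every column, also include the trivial inequality with $g=0$ and $\gamma=0$.

Given a solution $Z$ of the array problem, set $u_{ij}=z_{ij}^2/2$, $Z'=Z^\top$ and $U'=U^\top$. Define $E^\circ$ by (R2), and put
$$E_Z=E^\circ\otimes K,\qquad F_Z=\big(-E^\circ+(E^\circ)^2\big)\otimes K .$$
The only nonzero block of $(E^\circ)^2$ is block $(1,5)$, which equals $\delta^2ZZ'$, and $(E^\circ)^3=0$. So $(I+E_Z)(I+F_Z)=I$ and $\Theta=ZZ'-\Lambda$, and all the conditions hold. Both $E_Z$ and $F_Z$ are strictly upper triangular, have zero row and column sums, and have entries of absolute value at most $\delta/2$.

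**The unlabeled distribution.** Let $(a_*,a_*')$ be the position of $z_*$ in $E$, so that $E_{a_*a_*'}=\delta z_*/2$. Fix $\theta\in[0,1]$.

To each inequality $(g,\gamma)$ of column $a$, associate the linear form on $\mathbb R^k$ whose value when $\sum_is_i=1$ is
$$\gamma-g\cdot(s-e_a)+3(1-s_a).\tag{4}$$
To each inequality of row $a$, associate the linear form whose value when $\sum_it_i=1$ is
$$\gamma-g\cdot(t-e_a)+3(1-t_a)+3\theta\,t_{a_*'}\,\mathbb 1[a=a_*].\tag{5}$$
We say that these forms *belong* to $a$.

Let $G_0=I+\delta J$. Obtain $G$ from $G_0$ by appending $\kappa$ times each form (4) as a row. Obtain $W$ from $G_0$ by appending $\kappa$ times each form (5) as a column. The leading $k\times k$ block of $GW$ is $G_0^2$, which we call the *main block*. Choose an integer $1/\kappa=L^{O(1)}$ so that the absolute values of all other entries of $GW$ sum to at most $\eta$. Finally, set
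$$M=GW/\mu,\qquad\mu=\mathbf 1^\top GW\mathbf 1\in[k,2k].$$

The matrix $M$ has rank $k$. Its explanations are exactly the decompositions $M_h=\zeta_h(Gs_h)(t_hW)/\mu$, with column vectors $s_h$, row vectors $t_h$ and weights $\zeta_h>0$ such that
$$Gs_h\ge0,\qquad t_hW\ge0,\qquad\sum_h\zeta_hs_ht_h=I.\tag{6}$$
Indeed, the factors of a $k$ term decomposition lie in the column and row spaces of $M$, and $G$ and $W$ have rank $k$. We write $S$ for the matrix with columns $s_h$, and $T$ for the matrix with rows $t_h$.

**Lemma 8.** *Let $\theta\in\{0,L^{-C_1}\}$, where $C_1$ is a sufficiently large absolute integer. Suppose that the array problem has a solution.*

1. *Every solution $Z$ gives an explanation, with $S=I+F_Z$, $T=I+E_Z$ and all $\zeta_h=1$. The matrix $M$ is a distribution with $\lambda_k\ge1-4\eta$. Its dimensions, a common denominator of its entries, and the time to construct it are $L^{O(1)}$.*
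2. *If $\theta=0$, or if every solution has $z_*=0$, then there are no other explanations.*
3. *If $\theta>0$ and some solution has $z_*>0$, then $GS$ and $S^{-1}W$ are entrywise positive for a nonempty open set of invertible matrices $S$.*

### 6.2 Proof of Theorem 4

We use two published results.

- Under randomized ETH, 3-SAT on $m$ variables requires randomized time $2^{\Omega(m)}$ even for formulas with at most one solution [Calabro et al., 2008].
- For every $s>0$, a 3-CNF can be rewritten in time $2^{sm}m^{O(1)}$ as a disjunction of at most $2^{sm}$ 3-CNFs on the same variables, each with $O_s(m)$ clauses [Impagliazzo et al., 2001].

Replacing the occurrences of a variable by copies joined in a cycle of implications preserves the number of solutions. So there is a $c_0>0$ with the following property.

> (∗) No randomized algorithm with running time $O(2^{c_0m})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF on $m$ variables in which each variable occurs in at most three clauses.

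Let $c$ be small, and put $\xi=\sqrt c$. Suppose the theorem fails for some learner. Then for all large $k$ there are $\epsilon\in[1/k,1]$ and $n\le k^{ck^2}$ such that the stopped learner has expected excess loss below $c\min\{\epsilon,k^2/n\}$ on all of $\mathcal I(k,\epsilon)$. We contradict (∗). All constants in $O(\cdot)$ below are absolute.

**The models.** Take a formula as in (∗). Pad it with variables forced to zero until $m=p^2b$, where $p$ is a multiple of 4 and $b=\lceil\log_2p\rceil$. This changes $m$ by at most a constant factor. Put $k=20p$, so that $k^2\log k=\Theta(m)$.

Let $\epsilon$ and $n$ be the values above for this $k$, and set $\eta=1/\lceil400/\epsilon\rceil$. For each $\beta\in[b]$, apply Lemma 7 with $D=3$, and then Lemma 8 with $\theta=0$. Here $L=k^{O(1)}$, which fixes the constant $C$. We obtain an identifiable $M$, and every model with this unlabeled distribution that satisfies Assumption 1 lies in $\mathcal I(k,\epsilon)$.

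Let $\alpha$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\alpha^2\le\xi k^2/(\eta n)$. Since $\eta\ge\epsilon/401$,
$$n\eta\alpha^2\le\xi k^2,\qquad c\min\{\epsilon,k^2/n\}=O(\xi\eta\alpha^2).\tag{7}$$
Let $P$ be the diagonal projection onto the $k/5$ states of block 2, with both signs. Let $Y\in\{-1,1\}$ have conditional means $y_h=\alpha P_{hh}$.

**The Bayes predictor displays the solution.** Write $E=E_Z$ and $F=F_Z$ for the unique solution $Z$. The matrices $FP$, $PE$ and $FPE$ have the form $A\otimes K$, so multiplying them by $J$ on either side gives zero. By (1), on the main block $f_*$ is the entrywise ratio of
$$\alpha\,G_0(I+F)P(I+E)G_0=\alpha\,(G_0PG_0+FP+PE+FPE)\tag{8}$$
to $G_0^2$.

Let $a$ be index $i$ of block 1, and let $a'$ be index $p+j$ of block 2, both with sign $+$. At $(a,a')$ we have
$$G_0PG_0=\delta(1+\eta/5),\qquad FP=-\delta x_{i,j,\beta}/2,\qquad PE=FPE=0,\qquad G_0^2=\delta(2+\eta).$$
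Therefore
$$f_*(a,a')=\alpha\,\frac{1+\eta/5-x_{i,j,\beta}/2}{2+\eta},\qquad M(a,a')\ge\frac{\eta}{k^2}.$$

The two possible values of $f_*(a,a')$ differ by at least $\alpha/5$. Given $\hat f$, guess $x_{i,j,\beta}$ by choosing the value nearer to $\hat f(a,a')$. Each wrong guess contributes at least $\eta\alpha^2/(100k^2)$ to the excess loss. By (7) and Markov's inequality, with probability at least $1/2$ only $O(\xi k^2)$ of the $p^2$ guesses are wrong. Call this event $\mathcal E$.

**Replacing labels by coin flips.** We cannot sample the true law $\mathcal P$ of an example, because it depends on the solution. However, the last three terms of (8) are strictly upper triangular. So the values of $f_*$ on the diagonal of the main block are known.

Define a law $\mathcal Q$ as follows. Draw the views from $M$. On the diagonal of the main block, draw $Y$ from its true conditional law. Elsewhere, let $Y$ be a fair sign.

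The second case has probability at most $(k(2\eta+\eta^2)+\eta)/\mu\le3\eta$. A sign with mean $f$ has Kullback–Leibler divergence at most $f^2$ from a fair sign, and $|f_*|\le\alpha$. By (7),
$$\mathrm{KL}(\mathcal P^n\,\|\,\mathcal Q^n)\le3n\eta\alpha^2\le3\xi k^2 .$$
Include the learner's random bits in both laws. The data processing inequality gives
$$\mathcal P^n(\mathcal E)\,\ln\frac1{\mathcal Q^n(\mathcal E)}\le3\xi k^2+\ln2 ,$$
and hence $\mathcal Q^n(\mathcal E)\ge\frac14e^{-6\xi k^2}$.

The probabilities of $\mathcal Q$ are known rationals with $O(\log(kn))$ bits. Using fair coins, we can generate each example with at least $1-1/(2n)$ times its probability under $\mathcal Q$. This costs at most a further factor of 2.

**The algorithm.** Run the learner on simulated data once for each $\beta\in[b]$, independently, and collect the guesses. With probability at least
$$\big(\tfrac18e^{-6\xi k^2}\big)^b=2^{-O(\xi m)},$$
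the result is within Hamming distance $O(\xi k^2b)=O(\xi m)$ of the solution. Test all $2^{O(\xi\log(1/\xi)m)}$ assignments within that distance. After $2^{O(\xi m)}$ repetitions, the solution is found with probability at least $1/2$.

We do not know $\eta$ and $n$, so we try all of the at most $400k\cdot k^{ck^2}=2^{O(cm)}$ possibilities. Each run of the learner, including the sampling, takes time $2^{O(cm)}$. The total time is $2^{O(\xi\log(1/\xi)m)}$, which contradicts (∗) when $c$ is small enough. □

### 6.3 Proof of Theorem 6

Start from a 3-CNF $\psi_0$ in which each variable occurs in at most three clauses. Satisfiability of such formulas is NP-hard, by the copying step of Section 6.2.

Let $r$ bound the numbers of its variables $x_l$ and its clauses $\mathcal C_l$. Add variables $w_1,\dots,w_r$, and let $\psi$ consist of the constraints
$$\mathcal C_l\vee\neg w_l,\qquad\neg x_l\vee w_l,\qquad w_l\leftrightarrow w_{l+1}.$$
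This formula has width at most 4 and bounded occurrence. Its only solution with $w_1=0$ is the zero assignment. It has a solution with $w_1=1$ exactly when $\psi_0$ is satisfiable.

Pad $\psi$ with variables forced to zero, and apply Lemma 7 with $b=1$. Let $z_*$ be the cell that displays $w_1$. Apply Lemma 8 with $\eta=1/400$ and $\theta=L^{-C_1}$. This takes polynomial time, and gives an $M$ that has an explanation and satisfies $\lambda_k\ge0.99$.

If $\psi_0$ is unsatisfiable, the array problem has one solution, and it has $z_*=0$. By part 2 of Lemma 8, $M$ is identifiable.

If $\psi_0$ is satisfiable, part 3 applies. Then $M$ is positive, and the numerators in (1) include
$$G\,S\operatorname{diag}(y)S^{-1}\,W/\mu$$
for all $y\in[-1,1]^k$ and all $S$ in an open set. Simple real eigenvalues and their eigenvectors remain real and vary continuously under small real perturbations. So the matrices $S\operatorname{diag}(y)S^{-1}$ contain an open subset of $\mathbb R^{k\times k}$. The numerators therefore span $\{GQW:Q\in\mathbb R^{k\times k}\}$, and $\dim_B(M)=k^2$.

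The best linear predictor is the projection of $f_*$ onto the additive functions in $L^2(M)$. This projection vanishes exactly when the numerator $GQW$ has zero row and column sums, that is, when
$$Q(W\mathbf 1)=0\quad\text{and}\quad(\mathbf 1^\top G)Q=0 .$$
The vectors $W\mathbf 1$ and $\mathbf 1^\top G$ are nonzero because $\mu>0$. So the kernel has dimension $(k-1)^2$, and $\dim_L(M)=k^2-(k-1)^2=2k-1$. □

### 6.4 Proof of Lemma 8

The forms (4) and (5) allow a column or row to violate its inequalities by lowering its diagonal entry. The main step is to show that no explanation can make use of this, except through the term with $\theta$.

Consider any explanation (6). The vectors $G_0s_h$ and $t_hG_0$ are nonnegative and nonzero. So $s_h$ and $t_h$ have positive sums, and we rescale them to have sum one.

**Lemma 9.** *The states can be ordered so that the following holds. Put $E=T-I$, $F=S-I$, $\Gamma=TS-I$ and $\omega=\theta|E_{a_*a_*'}|$.*

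1. *All entries of $E$ and $F$ have absolute value at most $6\eta$.*
2. *$\Gamma$ is diagonal, and $|\Gamma_{aa}|\le\min\{13\eta,5\omega\}$ for all $a$.*
3. *Every inequality $g\cdot E_a\le\gamma$ or $g\cdot F^a\le\gamma$ holds up to an additive error of $6\omega$.*

*Proof.* We first show that $S$ and $T$ are near the identity, and then use a trace identity.

The vectors $s_h'=G_0s_h/(1+\eta)$ and $t_h'=t_hG_0/(1+\eta)$ are probability vectors, and
$$\sum_h\zeta_hs_h't_h'=G_0^2/(1+\eta)^2 .$$
The right side is doubly stochastic, with diagonal entries at least $(1+\eta)^{-2}$. Fix $a$, and let $\chi_h=\zeta_hs_h'(a)t_h'(a)$. Then
$$\sum_h\chi_h\ge(1+\eta)^{-2},\qquad\sum_{h:\chi_h>0}\chi_h\Big(\frac1{s_h'(a)}+\frac1{t_h'(a)}\Big)\le2 .$$
So some $h$ has $1/s_h'(a)+1/t_h'(a)\le2(1+\eta)^2$. Both terms are at least 1, which gives $s_h'(a),t_h'(a)\ge1-5\eta>1/2$. Different values of $a$ must give different $h$, so we may relabel the states to have $h=a$.

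Since $s_h=(1+\eta)s_h'-\delta\mathbf 1$, the diagonal entries of $F$ are at least $-5\eta$, and its other entries are at least $-\delta$. The same holds for $E$. Thus the negative part of every row and every column of $E$ and $F$ has $\ell_1$ norm at most $6\eta$. Moreover $E\mathbf 1=0$ and $\mathbf 1^\top F=0$. So the rows of $E$ and the columns of $F$ have $\ell_1$ norm at most $12\eta$, and the first claim holds.

By (6), $TS=\operatorname{diag}(\zeta)^{-1}$. Hence
$$\Gamma=E+F+EF\tag{9}$$
is diagonal, and $|\Gamma_{aa}|\le12\eta+72\eta^2\le13\eta$.

Define
$$\rho_a=-E_{aa}+\theta E_{a_*a_*'}\mathbb 1[a=a_*],\qquad\sigma_a=-F_{aa},\qquad\Delta=\sum_a(\rho_a+\sigma_a).$$
The forms belonging to $a$ are nonnegative at $t_a$ and $s_a$. This says that
$$g\cdot E_a\le\gamma+3\rho_a,\qquad g\cdot F^a\le\gamma+3\sigma_a .\tag{10}$$
The trivial inequalities give $\rho_a,\sigma_a\ge0$. The triangularity inequalities give $|E_{al}|\le3\rho_a$ for $l<a$, and $|F_{la}|\le3\sigma_a$ for $l>a$. Also $|F_{aa}|=\sigma_a$. Splitting the sum $(EF)_{aa}=\sum_lE_{al}F_{la}$ into $l<a$ and $l\ge a$, we get
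$$|(EF)_{aa}|\le36\eta(\rho_a+\sigma_a).\tag{11}$$
With (9), this implies
$$\sum_a|\Gamma_{aa}|\le2\Delta+\omega.\tag{12}$$

Next let $r_F=F\mathbf 1$ and $c_E=\mathbf 1^\top E$. Multiplying (9) by $\mathbf 1$ on each side in turn gives
$$r_F+Er_F=\Gamma\mathbf 1,\qquad c_E+c_EF=\mathbf 1^\top\Gamma .$$
The first equation gives $\|r_F\|_\infty\le13\eta/(1-12\eta)\le14\eta$. So each row of $F$ has $\ell_1$ norm at most $14\eta+2\cdot6\eta=26\eta$. The second equation and (12) then give
$$\|c_E\|_1\le\frac{2\Delta+\omega}{1-26\eta}\le2(2\Delta+\omega).$$

Finally, sum all the entries of (9). Because $\Gamma$ is diagonal,
$$\operatorname{tr}E+\operatorname{tr}F+\operatorname{tr}(EF)=\mathbf 1^\top\Gamma\mathbf 1=c_E\,r_F .$$
By (11) and the two norm bounds,
$$\Delta\le\omega+|\operatorname{tr}(EF)|+|c_Er_F|\le\omega+36\eta\Delta+28\eta(2\Delta+\omega).$$
Since $\eta\le1/400$, this gives $\Delta\le2\omega$. The remaining claims follow from (12) and (10). □

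We now prove the three parts of Lemma 8.

*Proof of part 1.* Take $S=I+F_Z$ and $T=I+E_Z$, so that $ST=I$. The entries of $G_0S=S+\delta J$ and of $TG_0=T+\delta J$ are at least $\delta/2$.

A form belonging to $a$ is nonnegative at $s_a$ or $t_a$. This is because its inequality holds, the diagonal entry is 1, and $z_*\ge0$. At any other column or row, the $\ell_1$ distance to $e_a$ is at most $2+\eta$. So there the form is at least
$$-\eta-(2+\eta)+3(1-\eta)-3\eta>0.\tag{13}$$
Thus (6) holds, and in particular $M\ge0$.

The first $k$ row sums and the first $k$ column sums of $GW$ are at most $(1+\eta)^2+\eta\le1+4\eta$. Also $G_0^2\succeq I$. So the main block of the normalized matrix of Section 3 has smallest singular value at least $1/(1+4\eta)$. Hence $\lambda_k\ge1-4\eta$.

The matrices $G$ and $W$ have $L^{O(1)}$ bounded entries, with a common denominator $L^{O(1)}$. This gives the size bounds. □

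*Proof of part 2.* Take any explanation, and apply Lemma 9. Write $A\approx B$ if $A$ and $B$ differ entrywise by at most $L^{O(1)}\omega$. The exponents will not depend on $C_1$. All of (R1)–(R4) and (C1)–(C4) hold up to such errors.

We have $TS\approx I$. Since $S(I+\Gamma)^{-1}T=I$, we also have $ST\approx I$, that is,
$$E\approx-F(I+E),\qquad F\approx-(I+F)E .$$
From $F\approx\Pi F$ we get $E\approx\Pi E$, and from $E\approx E\Pi$ we get $F\approx F\Pi$. Hence $E\approx\Pi E\Pi$ and $F\approx\Pi F\Pi$. As $K$ has rank one, this means $E\approx E^\circ\otimes K$ and $F\approx F^\circ\otimes K$.

It follows that $(I+E^\circ)(I+F^\circ)\approx I$. By (R2), $(E^\circ)^3\approx0$, so $F^\circ\approx-E^\circ+(E^\circ)^2$. In terms of blocks,
$$\tilde Z\approx Z,\qquad\tilde Z'\approx Z',\qquad\tilde U'\approx U',\qquad\Theta\approx ZZ'-\Lambda .$$
Condition (C3) now says that, for each $i$,
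$$\sum_j\big(u_{ij}+u'_{ji}-z_{ij}z'_{ji}\big)\le L^{O(1)}\omega .\tag{14}$$

Consider one summand. Let $z\approx z_{ij}$ and $z'\approx z'_{ji}$ be the nearest points of $[0,1]$. Up to the permitted error, the summand equals
$$\big[u_{ij}-\varphi(z)\big]+\big[u'_{ji}-\varphi(z')\big]+\Big[\varphi(z)-\frac{z^2}2\Big]+\Big[\varphi(z')-\frac{z'^2}2\Big]+\frac{(z-z')^2}2 .\tag{15}$$
The first two terms are at least $-L^{O(1)}\omega$, by (R3) and (C2). The last three are nonnegative, by (3). So (14) forces every term to be $\approx0$. By (3), there is a matrix $\hat Z$ with entries in $V$ such that $Z\approx\hat Z$ and $u_{ij}\approx\hat z_{ij}^2/2$.

Since $\omega\le\theta\le L^{-C_1}$, we can choose $C_1$ so that all these errors, including those in (R4) and (C4), are below $1/N^2$. Then (R4) gives $\sum_j(\hat z_{ij}-v_j)^2>0$ for every forbidden pattern. Condition (C4) holds exactly for $\hat Z$, because distinct elements of $V$ differ by at least $1/N$. So $\hat Z$ solves the array problem.

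If $\theta=0$, then $\omega=0$. If instead every solution vanishes at the distinguished cell, then $z_*\approx\hat z_*=0$. This gives
$$\omega=\theta\delta|z_*|/2\le L^{-C_1}L^{O(1)}\omega ,$$
so again $\omega=0$ when $C_1$ is large.

In both cases every relation above is exact. In particular $Z=\hat Z$, $\Gamma=0$, and all terms of (15) vanish. The last of them gives $Z'=Z^\top$, and the others determine $U$ and $U'$. Thus $E=E_Z$, $F=F_Z$, and all $\zeta_h=1$. □

*Proof of part 3.* Call a column $s$ *interior* if $Gs>0$ entrywise, and a row $t$ interior if $tW>0$. Start from the explanation in part 1 for a solution with $z_*>0$. By the proof of part 1, the only forms that can vanish at $s_a$ or $t_a$ are those belonging to $a$. The last term of (5) is positive at $t_{a_*}$, so $t_{a_*}$ is already interior.

Suppose that $t_l$ is interior and $a\ne l$. For a small $\tau>0$, make the replacement
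$$s_a\leftarrow s_a+\tau s_l,\qquad t_l\leftarrow t_l-\tau t_a .$$
This preserves $\sum_hs_ht_h=I$ and keeps $t_l$ interior. It makes $s_a$ interior, because the forms belonging to $a$ are positive at $s_l$. Symmetrically, if $s_l$ is interior and $a\ne l$, we can make $t_a$ interior. Both modified vectors are interior after each step, so the steps can be repeated.

First use $t_{a_*}$ to make every $s_a$ with $a\neq a_*$ interior. Then make each $t_a$ interior, using some $s_l$ with $l\notin\{a,a_*\}$. Finally make $s_{a_*}$ interior. Now $GS>0$ and $S^{-1}W>0$, and these are open conditions on $S$. □

## 7 Discussion

For the discrete two-view model, the counts $k^2$ and $2k-1$ obtained from CCA have a computational justification. Identifiability lowers the statistical cost of using both views by a factor of $k$. In the worst case, and under randomized ETH, obtaining that saving takes time $k^{\Theta(k^2)}$.

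These are worst-case results. In our models identifiability is enforced by rare symbols, and the constant $C$ is large. Additional structure can remove the obstruction. For example, if every state has a symbol that only it emits, then the explanation can be found in polynomial time [Arora et al., 2012]. We do not know whether the gap between $k$ and $k^2$ labels occurs for a natural random family of identifiable models.

## References

R. K. Ando and T. Zhang. Two-view feature generation model for semi-supervised learning. In *ICML*, 2007.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012. arXiv:1111.0952.

E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.

G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

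C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *Journal of Computer and System Sciences*, 74(3), 2008.

M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight bounds for graph homomorphism and subgraph isomorphism. In *SODA*, 2016.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 2000.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1), 2002.

D. P. Foster, R. Johnson, S. M. Kakade, and T. Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Technical report, 2009.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. In *COLT*, 2007.

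R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 42(1), 2021. arXiv:1902.02868.

J. D. Lee, Q. Lei, N. Saunshi, and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. In *NeurIPS*, 2021.

Y. Lu and D. P. Foster. Optimal weighting of multi-view data with low dimensional hidden states. arXiv:1209.5477, 2012.

C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. In *ALT*, 2021. arXiv:2008.10150.

S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*, 20(3), 2009.
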